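# Approximability of integrated packing, placement, scheduling, and routing: a tight threshold for planar transport systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A planar transport system produces personalized drugs by sending movers from interface tiles through dispensers on a grid. Its makespan depends on four coupled decisions: how many dispensers each drug receives, where they stand, how the orders are scheduled, and how the movers avoid each other. We determine, up to a constant factor, how well these decisions can be optimized together in polynomial time.

Let $I$ be the number of interfaces, and let the number of drugs per order and of dispensers per tile be bounded. We give a deterministic algorithm with approximation ratio $O(\sqrt I)$ on the square layout and $O(I)$ on the line, doubleline, and ring. The ratio does not depend on the numbers of tiles, drugs, orders, or movers, or on the dispensing times. A plant with a fixed number of interfaces can therefore be designed and operated, without conflicts, within a constant factor of the optimum.

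Unless P = NP, both ratios are optimal up to a constant factor, for every number of interfaces up to half of the tiles. We also show that solving the previously proposed packing and placement models exactly, one after the other, can lose a polynomial factor even with one interface.

## 1. Introduction

In a planar transport system, independent movers travel over a floor of tiles, and each order visits only the stations it needs. The designer chooses which stations to duplicate and where to put them. The operator then schedules and routes the movers. The two tasks interact: placing busy stations close together shortens the routes, but it also crowds the movers.

### 1.1. Motivation: The Cost of Decomposition

Korladinov et al. (2026) formalize this problem for the production of personalized medication. They divide it into Packing and Placement at the tactical level, and Scheduling and Routing at the operational level. One aim of their experiments is to show that little is lost by this division.

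Their lower bound, however, is computed for a placement that has already been chosen. It does not say how far the resulting plant is from the best plant that could be built from the same hardware. This paper addresses that comparison, with the joint optimum of all four decisions as the benchmark.

### 1.2. Contributions and Paper Outline

Let $D=2$ for the square and $D=1$ for the line, doubleline, and ring. We obtain the following results.

- We derive a lower bound on the makespan that holds for all packings, placements, and schedules at once.
- We construct a design and a conflict-free plan within a factor $O(I^{1/D})$ of this bound. The design uses no information about drug co-occurrence.
- We prove a matching $\Omega(I^{1/D})$ hardness of approximation.
- We show that optimal Packing followed by optimal Placement can lose a factor $\Omega(N^{1/(2D)})$ on a layout with $N$ tiles and one interface.

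Section 2 states the problem and the two main theorems, and Section 3 discusses earlier work. Sections 4–7 develop the algorithm, one decision at a time. Section 8 proves the hardness result. Section 9 analyzes the sequential tactical level, and Section 10 concludes.

## 2. Problem Statement

The layout $\mathcal H$ has $N$ tiles and is a *line*, a *doubleline* (two adjacent rows), a *ring* (the boundary of a square), or a *square*. The distance between two tiles is the least number of steps between them. This equals the $\ell_1$ distance, except on the ring, where it can be larger. In all four layouts,

$$\text{at most } 4r^D \text{ other tiles lie within distance } r\ge 1 \text{ of a given tile.} \tag{2.1}$$

### 2.1. Tactical Level

A *design* selects $I\ge1$ tiles as interfaces. Each of the remaining $n_{\rm tiles}=N-I$ tiles receives between $1$ and $d$ dispensers, with at most $n_{\rm disp}$ dispensers in total. A dispenser holds one drug, and a drug may have several dispensers. We assume that $n_{\rm tiles}\le n_{\rm disp}\le d\,n_{\rm tiles}$ and that there are at most $n_{\rm disp}$ drugs.

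The Packing model of Korladinov et al. also caps the number of dispensers per drug. The cap is not a physical restriction, and we do not impose it.

### 2.2. Operational Level

Each order $p\in\mathcal P$ requests between $1$ and $k$ drugs. Drug $g$ must be dispensed for an integer time $\Delta_p^g\ge1$. One mover carries the whole order. It spends an integer time $\eta\ge1$ at an interface, collects the drugs in any sequence, and again spends time $\eta$ at an interface. A mover carries one order at a time. Every operation takes place at a single dispenser or interface and may be paused.

A *plan* uses at most $m$ movers and chooses their initial tiles. In each tick, a mover either steps to an adjacent tile or stays, and it can be served only while it stays. We distinguish two kinds of plans.

- A *relaxed* plan requires only that each tile serves at most one mover per tick.
- A *conflict-free* plan has at most two movers on a tile at any time, and serves a mover only while it is alone on its tile.

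We assume $m\le2N$, since no more movers fit on the floor. Resting sites between tiles will not be needed.

### 2.3. Integrated Problem

The *integrated problem* asks for a design and a conflict-free plan of minimum makespan $\mathrm{OPT}$. The minimum over designs and relaxed plans is denoted by $\mathrm{OPT}_{\rm rel}$, so $\mathrm{OPT}_{\rm rel}\le\mathrm{OPT}$.

The *demand profile* of $\mathcal P$ lists, for each drug, the dispensing times requested for it, with multiplicity. It does not record which drugs occur in the same order.

Throughout, $k$ and $d$ are fixed, and asymptotic notation hides factors that depend only on them. In the motivating application, $k\le8$ and typically $d=4$.

**Theorem 1 (Approximation).** *Given the hardware parameters and a demand profile, one can compute in polynomial time an integer $T$ and a design such that, for every order set with this profile:*

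1. *$T\le\mathrm{OPT}_{\rm rel}$;*
2. *a conflict-free plan on this design, with makespan $O(I^{1/D}\,T)$, can be computed in polynomial time.*

*On the square, this plan never puts two movers on one tile, never swaps two movers along an edge, and never interrupts an operation.*

**Theorem 2 (Hardness).** *Fix a layout type and $d\ge1$. There is a constant $\gamma>0$ with the following property. Let $I(N)$ be any polynomial-time computable integer function with $1\le I(N)\le N/2$. Unless P = NP, no polynomial-time algorithm approximates the integrated problem within a factor $\gamma I^{1/D}$ on instances with $I=I(N)$ interfaces. This holds even with one mover, unit operation times, and at most two drugs per order.*

Thus, for every fixed $k\ge2$ and $d\ge1$, the approximation threshold is $\Theta(I^{1/D})$.

## 3. Related Work

Korladinov et al. (2026) prove that their Placement problem is NP-hard and evaluate their four-stage method experimentally. We are not aware of an earlier approximation guarantee for the integrated problem.

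Similar questions arise in robotic warehouses. Zhang et al. (2023) optimize layouts by search and simulation. Luo et al. (2026) anneal a congestion estimate that bounds the throughput of a given layout from above. Leet et al. (2023) synthesize feasible plans on a designed traffic system and name bounded suboptimality as a future goal. These methods do not bound the distance from the jointly optimal layout and plan.

When every item has one location and the cost is a sum of pairwise distances, grid placement has an $O(\log N)$-approximation (Rotter and Vygen, 2013). Gupta and Sidiropoulos (2014) obtain polynomial hardness when some positions are prescribed. Papp et al. (2026) show that graph partitioning with replication has no finite approximation ratio unless P = NP, because recognizing cost zero is hard. Theorem 2 prescribes neither positions nor multiplicities. Its tight ratio also requires a robust gap, in which a constant fraction of the orders must travel a constant fraction of the diameter.

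For fixed networks, Leighton et al. (1994) schedule packets in time proportional to congestion plus dilation. Demaine et al. (2019) approximate collision-free motion on a grid within a constant factor when each robot has one destination. Neither setting includes long services or movers that are reused for many orders.

Several ingredients of our proofs are classical. Sorting items by demand around an entry point goes back to Heskett (1963). Controlling mesh traffic only through the start times of paths with few bends is the direct routing of Busch et al. (2006). Proposition 3 is a weighted form of smallest-last ordering (Matula and Beck, 1983), with a count similar to that of Gyárfás (1985) for multiple-interval graphs. Section 8 uses shifted grids (Hochbaum and Maass, 1985).

## 4. Packing Problem

Let $n$ be the number of dispensing operations and $U$ their total duration. Then $n/k\le|\mathcal P|\le n$.

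Fix an integer $T\ge1$. For each drug, sort its operations by nondecreasing duration and cut the list into consecutive *lots*, closing a lot as soon as its total duration reaches $T$. The last lot of a drug may remain below $T$. Each lot will receive one dispenser.

Let $b$ be the total number of lots, indexed so that their numbers of operations satisfy $c_1\ge\dots\ge c_b$. Set $c_j=0$ for $j>b$, and define

$$\rho_j=\left\lceil\left(\frac{j}{4dI}\right)^{1/D}\right\rceil .$$

**Definition 1.** The value $T$ is *admissible* if

$$T\ge\eta\quad\text{and}\quad T\ge\Delta_p^g\ \text{ for all operations},\tag{4.1}$$

$$\eta n\le kIT,\tag{4.2}$$

$$b\le n_{\rm disp}\quad\text{and}\quad\rho_b\le T,\tag{4.3}$$

$$U+\eta n+\sum_j c_j\rho_j\le kmT.\tag{4.4}$$

These conditions depend on the orders only through the demand profile.

**Proposition 1 (Lower bound).** *Every integer $T\ge\mathrm{OPT}_{\rm rel}$ is admissible.*

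*Proof.* Take a design and a relaxed plan of makespan at most $T$. Condition (4.1) is immediate. The interfaces provide $2\eta|\mathcal P|\le IT$ ticks of service, which gives (4.2).

We claim that

$$\text{any } j \text{ dispensers together perform at most } c_1+\dots+c_j \text{ operations.}\tag{4.5}$$

Consider first $i$ dispensers of one drug. Their operations have total duration at most $iT$. If the drug has more than $i$ lots, its first $i$ lots consist of its shortest operations and have total duration at least $iT$. Any set with more operations has total duration above $iT$. Hence the $i$ dispensers perform no more operations than these lots contain. If the drug has at most $i$ lots, the same bound is trivial. Summing over the drugs proves (4.5).

By (4.5), the plan uses at least $b$ dispensers, so $b\le n_{\rm disp}$. Order the used dispensers by their distances $r_1\le r_2\le\cdots$ from the nearest interface. By (2.1), $j\le4dIr_j^D$, and thus $r_j\ge\rho_j$. Some mover travels from an interface to the $b$-th dispenser, so $\rho_b\le T$. This proves (4.3).

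Let $x_j$ be the number of operations at the $j$-th used dispenser. Both $(x_j)$ and $(c_j)$ sum to $n$, so (4.5) gives $\sum_{i\ge j}x_i\ge\sum_{i\ge j}c_i$ for every $j$. As $\rho_j$ is nondecreasing, summation by parts yields

$$\sum_jx_jr_j\ge\sum_jx_j\rho_j\ge\sum_jc_j\rho_j .$$

An order travels at least the largest of the at most $k$ distances $r_j$ of its dispensers. The total travel is therefore at least $\frac1k\sum_jc_j\rho_j$. Travel and service together take at most $mT$ mover ticks, and service takes at least $U+2\eta n/k$. This proves (4.4). ∎

One mover can complete all orders in time $T_0=U+n(2\eta+(k+1)N)$, so $T_0$ is admissible. Declare $0$ inadmissible. Bisection between $0$ and $T_0$ finds an admissible $T$ such that $T-1$ is inadmissible; this does not require monotonicity. By Proposition 1, $T\le\mathrm{OPT}_{\rm rel}$, which is part 1 of Theorem 1.

In Sections 5–7, $T$ is any admissible value and

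$$a=\lceil I^{1/D}\rceil .$$

We construct a solution of makespan $O(aT)$.

## 5. Placement Problem

We divide the layout into *cells* of constant size. On the square, cut both axes in the same way into intervals of length between 20 and 39, and take the products of these intervals. On the line and doubleline, cut only the long axis. Treat the ring as a line by ignoring one adjacency. The cells form a grid $\{1,\dots,q\}^D$ with $q^D=\Theta(N)$.

If the side or length of the layout is below 20, then $N$ and $m$ are bounded. In that case, we use the design below with any numbering of the tiles. One mover then finishes in time $O(U+\eta n)=O(T)$ by (4.4). We exclude this case from now on.

Let $\|C\|$ be the largest coordinate of a cell $C$, and number the cells $C_1,C_2,\dots$ by nondecreasing norm. There are $r^D$ cells of norm at most $r\le q$, so

$$\|C_i\|\le2\,i^{1/D}.\tag{5.1}$$

Number the tiles cell by cell. Every tile of $C_i$ then has number at least $i$.

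The first $I$ tiles become interfaces. The lots $1,\dots,b$ are placed, in this order, on the following tiles.

- If $b\ge n_{\rm tiles}$, each tile receives $\lfloor b/n_{\rm tiles}\rfloor$ or $\lceil b/n_{\rm tiles}\rceil$ lots.
- Otherwise, the first $b$ of these tiles receive one lot each, and every remaining tile receives an arbitrary unused dispenser.

By (4.3), this is a feasible design. Lot $j$ lies on a tile with number at most $I+j$.

Once the orders are known, each dispensing operation is assigned to the dispenser of its lot. The orders are distributed evenly among the interfaces, and each order starts and finishes at its assigned interface. Put

$$\psi(i)=\min\{1,\,a^D/i\}.$$

**Proposition 2 (Properties of the placement).**

1. *The interfaces lie in cells of norm $O(a)$, and lot $j$ lies in a cell of norm $O(a\rho_j)$.*
2. *The operations assigned to any cell have total duration $O(T)$.*
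3. *The number of operations assigned to $C_i$ is $O(T\psi(i))$.*

*Proof.* Part 1 follows from (5.1), since $I\le a^D$ and $I+j\le5d(a\rho_j)^D$.

By (4.1), a lot has total duration below $2T$. By (4.1) and (4.2), an interface has load at most $2\eta(|\mathcal P|/I+1)\le2(k+1)T$. A cell contains $O(1)$ lots and interfaces, which proves part 2.

For $i\le2I$, part 3 follows from part 2, because $\psi(i)\ge1/2$. For $i>2I$, the cell $C_i$ contains no interface, and every lot $j$ in it satisfies $j\ge i-I\ge i/2$. Hence $c_j\le n/j\le2ka^DT/i$ by (4.2). Together with part 2, this proves part 3. ∎

## 6. Scheduling Problem

We first schedule on the grid of cells, measuring time in *rounds*. A step to an adjacent cell takes one round, and an operation of duration $\Delta$ takes $\Delta$ rounds. The aim is to keep the number of movers in every cell bounded, including movers that have nothing to do.

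### 6.1. Assignment of Orders to Movers

We use $m'=\min\{m,q^D\}=\Omega(m)$ movers. Mover $i$ waits between orders in its own *home* cell $C_i$. Returning home must be cheap, so distant homes should receive only long orders.

Let $j(p)$ be the largest index of a lot used by order $p$, and define

$$L_p=2\eta+\sum_g\Delta_p^g+a\rho_{j(p)} .$$

Conditions (4.1), (4.3), and (4.4) give

$$a\le L_p=O(aT),\qquad\sum_pL_p\le2kamT.$$

Consequently,

$$W=\max\Big\{kaT,\ \max_pL_p,\ \frac1{m'}\sum_pL_p\Big\}=O(aT).$$

Sort the orders by nondecreasing $L_p$. Cut the list into consecutive groups, closing a group as soon as its total reaches $W$. There are at most $m'$ groups, each with total at most $2W$. Mover $i$ receives group $i$.

Suppose $p$ is in group $i$. Every order in an earlier group has length at most $L_p$, so by (4.2),

$$(i-1)W\le|\mathcal P|L_p\le ka^DTL_p.$$

Since $W\ge kaT$ and $L_p\ge a$, it follows that

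$$i\le2a^{D-1}L_p\le2L_p^D.\tag{6.1}$$

By (5.1) and (6.1), the home of the mover carrying $p$ has norm $O(L_p)$. Moreover, every order of mover $i$ has $L_p\ge\max\{a,\,i/(2a^{D-1})\}$. Hence

$$\text{mover } i \text{ carries } O(T\psi(i)) \text{ orders.}\tag{6.2}$$

The *tour* of an order leads from the home to its interface, through its dispensers in any fixed sequence, back to the interface, and back home. It has at most $k+3$ legs. On the square, a leg first follows the row of its origin and then the column of its destination. A tour contains no waiting: in each round the mover either steps or is served. By Proposition 2 and (6.1), the tour of $p$ takes $O(L_p)$ rounds.

### 6.2. Start Times Without Waiting

Only the start time of each tour remains to be chosen. We use the following general statement.

A *rigid job* is a collection of *requests*. Each request names a resource and a nonempty interval $[o,o+\lambda)$ with integer endpoints. Starting the job at time $s$ shifts all its intervals by $s$. The *load* of a resource is the total length of its requests.

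**Proposition 3 (Rigid jobs).** *Suppose every job has at most $\mu$ requests and every resource has load at most $\Lambda$. In polynomial time, one can choose integer start times in $[0,2\mu\Lambda]$ so that requests of different jobs on the same resource are disjoint.*

*Proof.* For distinct jobs $p,p'$, let $w(p,p')$ be the sum of $\lambda+\lambda'$ over all pairs consisting of a request of $p$ and a request of $p'$ on the same resource. Here $\lambda,\lambda'$ are the two lengths. Once $p'$ is fixed, it excludes at most $w(p,p')$ integer start times of $p$.

For any nonempty set $J$ of jobs,

$$\sum_{\{p,p'\}\subseteq J}w(p,p')\le\mu|J|\Lambda .$$

Indeed, in each pair of requests, charge each request the length of the other. Every request is charged at most $\Lambda$ in total.

Some $p\in J$ therefore satisfies $\sum_{p'\in J\setminus\{p\}}w(p,p')\le2\mu\Lambda$. Schedule $J\setminus\{p\}$ recursively. At least one integer in $[0,2\mu\Lambda]$ is still available for $p$. The excluded times form polynomially many intervals, so an available time can be found by sorting. ∎

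### 6.3. Loads of Movers, Cells, and Lanes

**Proposition 4 (Schedule on cells).** *The tours can be scheduled within $O(aT)$ rounds so that:*

- *the tours of one mover do not overlap;*
- *each cell serves at most one mover per round;*
- *in each round, at most one mover leaves a given cell in a given direction.*

*Consequently, each cell holds at most six movers at the beginning of every round.*

*Proof.* A *lane* is a row or column of cells together with a direction of travel. For $D=1$, there are just two lanes. Number the cells of each lane consecutively in its direction of travel.

Turn each tour into a rigid job with three kinds of requests.

1. It requests its mover for the whole tour.
2. It requests the cell of each operation for the duration of that operation.
3. Along a straight segment, the difference between the time $t$ and the position $x$ in the lane is constant. The segment requests the interval $[t-x,\,t-x+1)$ of that lane.

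Each job has at most $3k+9$ requests. If two movers leave the same cell in the same direction in the same round, their lane requests coincide. Thus disjoint requests imply all three listed properties.

It remains to bound the loads. A mover has load $O(W)=O(aT)$. A cell has load $O(T)$ by Proposition 2. The load of a lane is the number of segments in it. For $D=1$, this is at most $(k+3)|\mathcal P|=O(aT)$ by (4.2).

For $D=2$, Proposition 2 and (6.2) show that $C_i$ is an endpoint of $O(T\psi(i))$ legs. The cell at coordinate $x$ in a row or column has norm at least $x$, so its index is at least $x^2/4$ by (5.1). Every segment lies in the row or column of an endpoint of its leg. The load of a lane is therefore

$$O\Big(T\sum_{x\ge1}\min\{1,a^2/x^2\}\Big)=O(aT).$$

Proposition 3 now gives start times of size $O(aT)$, and every tour has length $O(aT)$.

Finally, classify the movers in a cell by what they do in the coming round. At most one waits at home, at most one is served, and at most four leave. ∎

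## 7. Routing Problem

We now convert rounds on cells into ticks on tiles.

**Proposition 5 (Conflict-free realization).** *The schedule of Proposition 4 can be realized by a conflict-free plan with $O(1)$ ticks per round. On the square, the plan has the additional properties stated in Theorem 1.*

*Proof.* Designate 16 tiles of each cell as *spots*. On the square, take the tiles with local coordinates in $\{4,8,12,16\}^2$. In the other layouts, take any 16 tiles.

At the beginning of each round, we maintain the following invariant. Every mover is alone on a tile of its prescribed cell. If it is in the middle of an operation, it stands on the tile of that operation. Otherwise, it stands on a spot.

A round is carried out in four phases.

1. Every mover that changes cells goes to a free spot in its new cell.
2. Every mover that begins an operation goes to the required tile. If another mover stands there, that mover first goes to a free spot in the cell. It is not in the middle of an operation, because the cell serves only one mover in this round.
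3. All movers stay for one tick, and the scheduled movers are served.
4. Every mover that has completed an operation goes to a free spot in its cell, unless it is already on a spot.

At most six movers start a round in a cell, and at most four enter it. A free spot therefore always exists, and the invariant is restored.

Each cell initiates at most seven moves per round. A move stays within that cell and at most one adjacent cell. In each phase, divide the cells into $3^D$ classes according to their coordinates modulo 3. Treat the classes in turn, and let each cell of the current class perform its moves one at a time. Simultaneous moves then use disjoint sets of cells. Each move follows a simple path of length $O(1)$, so a round takes $O(1)$ ticks.

For $D=1$, the traveling mover may pass over stationary movers. No tile then holds more than two movers. Service occurs only in phase 3, when every mover is alone.

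For $D=2$, the traveling mover can avoid all occupied tiles. In any cell, the stationary movers occupy some spots and at most one further tile. The spots are at least four apart. Hence at most one pair of occupied tiles touch, even diagonally, and such a pair lies away from the border of the cell. One can walk around each of these obstacles, so the free tiles of the cell are connected. Adjacent cells have at least 20 crossings along their common border, of which at most two are blocked. The required path through free tiles therefore exists.

On the square, a mover also stays alone on its tile from the first to the last service tick of an operation. These ticks can thus be made consecutive. ∎

Only polynomially many rounds contain a move, so the plan can be written down in polynomial time even when durations are encoded in binary. Its makespan is $O(aT)=O(I^{1/D}T)$. This completes the proof of Theorem 1.

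In particular, $\mathrm{OPT}=O(I^{1/D})\,\mathrm{OPT}_{\rm rel}$. With a fixed number of interfaces, conflicts change the best attainable makespan by at most a constant factor.

## 8. Complexity of the Integrated Problem

The algorithm puts all interfaces together. A better design may instead divide the floor into many small workshops, each with its own interface and its own copies of the drugs. We prove Theorem 2 by showing that it is NP-hard to tell whether the dispenser budget permits such a division.

The reduction starts from the following problem.

**Definition 2 (Gap 3SAT-5).**

- Given: a formula in which every clause contains three literals on distinct variables and every variable occurs in exactly five clauses.
- Goal: distinguish satisfiable formulas from *$\varepsilon$-unsatisfiable* ones, for which every assignment violates at least an $\varepsilon$ fraction of the clauses.

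This problem is NP-hard for some constant $\varepsilon>0$ (Feige, 1998). Put $\delta=\varepsilon/10^4$.

We also use explicit expanders. For every $s$, one can construct an 8-regular multigraph on $s^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ (Gabber and Galil, 1981; see Hoory et al., 2006, Section 8). A constant power of this graph has constant degree $h$, and the nontrivial eigenvalues of its transition matrix $Y$ have absolute value at most $\sqrt\delta$.

### 8.1. A Labeling Problem

Let the formula have $\nu$ variables and $M=5\nu/3$ clauses, with $\nu$ sufficiently large. Take the expander on a vertex set $V$ with $2\nu\le|V|\le8\nu\le5M$, and call its vertices *anchors*. Identify the literals with distinct anchors.

Two distinct literals are *related* if their variables occur in a common clause. This includes $x$ and $\neg x$. Each literal is related to at most 21 others, so we can color the literals with 22 colors such that related literals differ.

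A *layer* is a vector $t\in\{1,\dots,h\}^{22}$. There are $K=h^{22}$ layers. For a literal $\ell$ of color $c$, let $f_t(\ell)$ be the $t_c$-th neighbor of $\ell$ in the expander. Each anchor equals $f_t(\ell)$ for at most $K$ pairs $(t,\ell)$.

We build a set of *nodes* and a multiset $E$ of *triples* of nodes. The anchors are nodes, and so is each pair $(t,x)$ of a layer and a variable. For every layer $t$ and every clause $\ell_1\vee\ell_2\vee\ell_3$ on variables $x_1,x_2,x_3$, write

$$A_i=f_t(\ell_i),\qquad\bar A_i=f_t(\neg\ell_i),\qquad X_i=(t,x_i).$$

Add three new nodes $u,v,y$ and the following *gadget* of 26 triples.

| Triple | Multiplicity |
|---|---|
| $\{X_i,A_i,\bar A_i\}$ for $i=1,2,3$ | 6 each |
| $\{u,A_1,A_2\}$ and $\{v,X_1,X_2\}$ | 3 each |
| $\{y,u,A_3\}$ and $\{y,v,X_3\}$ | 1 each |

Anchors within a triple may coincide. We have $|E|=26KM=\Theta(|V|)$. The degree $\deg(x)$ of a node is the number of triples containing it, counted with multiplicity. All degrees are at most a constant $R$.

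Given a labeling of the nodes, the *excess* of a triple is its number of distinct labels minus 2.

**Proposition 6 (Labeling gap).**

1. *If the formula is satisfiable, there is a labeling in which each label is used $O(1)$ times and each triple has at most two labels.*
2. *If the formula is $\varepsilon$-unsatisfiable, every labeling that gives each label to at most $\delta|V|$ anchors has total excess at least $\varepsilon|E|/52$.*

*Proof.* For part 1, fix a satisfying assignment. Give every anchor its own label. Give $(t,x)$ the label of $f_t(\ell)$, where $\ell$ is the true literal of $x$. In a gadget where $\ell_i$ is true for some $i\in\{1,2\}$, give $u,v,y$ the label of $A_i$. Otherwise $\ell_3$ is true, and we give $u,v,y$ the labels of $A_1,X_1,A_3$, respectively. Every triple has at most two labels. The label of an anchor occurs only in the $O(1)$ gadgets containing that anchor.

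For part 2, call a gadget *clean* if $A_1,\bar A_1,\dots,A_3,\bar A_3$ have six different labels. Let $\theta$ be the fraction of gadgets that are not clean. We first bound $\theta$.

Let $V_j$ be the set of anchors with label $j$, and put

$$q_j=Y\mathbf 1_{V_j},\qquad Q(\ell)=\sum_jq_j(\ell)^2.$$

The eigenvalue bound gives

$$\sum_{\ell\in V}Q(\ell)=\sum_j\|Y\mathbf 1_{V_j}\|_2^2\le\sum_j\left(\frac{|V_j|^2}{|V|}+\delta|V_j|\right)\le2\delta|V|.$$

For related literals $\ell,\ell'$ and a uniformly random layer $t$, the anchors $f_t(\ell)$ and $f_t(\ell')$ are independent. They have the same label with probability

$$\sum_jq_j(\ell)q_j(\ell')\le\tfrac12\big(Q(\ell)+Q(\ell')\big).$$

Sum this over all clauses and over the 15 pairs among the six literals on the variables of each clause. Every literal appears in 25 such pairs. Hence $\theta M\le25\delta|V|$, and so $\theta\le125\delta$.

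Next, define an assignment $\sigma_t$ for each layer by making $x$ true exactly when $(t,x)$ has the label of $f_t(x)$. We claim that a clean gadget has nonnegative excess, and has excess at least 1 if $\sigma_t$ violates its clause.

Every triple has excess at least $-1$. In a clean gadget, the triples $\{X_i,A_i,\bar A_i\}$ and $\{u,A_1,A_2\}$ have nonnegative excess. There are three cases.

- If some $\{X_i,A_i,\bar A_i\}$ has excess 1, the gadget has excess at least $6-3-2=1$.
- Otherwise, each $X_i$ has the label of $A_i$ or $\bar A_i$, so $\{v,X_1,X_2\}$ also has nonnegative excess. If this triple or $\{u,A_1,A_2\}$ has excess 1, the gadget has excess at least $3-2=1$.
- Otherwise, $u$ has the label of $A_1$ or $A_2$, and $v$ has the label of $X_1$ or $X_2$. Both triples containing $y$ then have nonnegative excess. If both have excess zero, $y$ shares its label with some $A_i$ and some $X_j$. Cleanness forces $i=j$, so $\sigma_t$ makes $\ell_i$ true.

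This proves the claim. At least $(\varepsilon-\theta)KM$ gadgets are clean and have a violated clause, and a gadget that is not clean has excess at least $-26$. The total excess is therefore at least

$$(\varepsilon-27\theta)KM\ge\varepsilon KM/2=\varepsilon|E|/52.\qquad∎$$

### 8.2. From Labels to Dispensers

*Proof of Theorem 2.* Take the smallest layout of the given type with $N\ge10|E|$ tiles. Then $N=\Theta(|E|)$. Set

$$I=I(N),\qquad n_{\rm disp}=n_{\rm tiles}=N-I\ge5|E|,\qquad m=1.$$

All operation times are 1. There are three kinds of drugs.

- Each triple of $E$, counted with multiplicity, has its own *link* drug.
- Each node $x$ has $\deg(x)$ private *core* drugs. For every core drug of $x$ and every triple containing $x$, one order requests that core drug and the link of that triple. These are the *orders of $x$*.
- Let $\Gamma\le3|E|$ be the number of core drugs. There are $n_{\rm disp}-2|E|-\Gamma$ *filler* drugs, each requested by one single-drug order.

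The budget suffices for exactly two dispensers per link and one for every other drug. The number of orders is $\Theta(N)$.

*Satisfiable formulas.* Take the labeling of Proposition 6(1). For each label, form a *kit* with one dispenser for each core drug of a node with that label, and one for each link whose triple contains such a node. Every kit has size $O(1)$, and every link occurs in at most two kits. Make each filler a separate kit, and do the same with a second dispenser of any link that occurs only once. This uses exactly $n_{\rm disp}$ dispensers, and every order can be served within one kit.

Fix a Hamiltonian path of the layout. Choose at most $I$ evenly spaced tiles so that every tile is within distance $O((N/I)^{1/D})$ of one of them. Shift each chosen tile by at most one step to an even position on the path. Add further even positions until there are $I$, and make these tiles the interfaces.

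Place the kits one after another on the remaining tiles of the path, with one dispenser per tile. No two interfaces are consecutive on the path, so each kit spans $O(1)$ positions.

The mover follows the path. For each order of the current kit, it visits a nearest interface, collects the drugs, visits that interface again, and returns. Thus

$$\mathrm{OPT}=O\big(N\,(N/I)^{1/D}\big).\tag{8.1}$$

*$\varepsilon$-unsatisfiable formulas.* Consider any design that supplies all drugs. For a two-drug order $p$, let $r_p$ be the least $\ell_1$ distance between a dispenser of its first drug and a dispenser of its second. The makespan is at least $\sum_pr_p$.

Partition the plane into $\omega\times\omega$ boxes with a uniformly random integer shift, where

$$\omega=\left\lfloor\left(\frac{\delta|V|}{4d}\right)^{1/D}\right\rfloor=\Theta(N^{1/D}).$$

A box contains at most $4\omega^D$ tiles and hence at most $\delta|V|$ dispensers. Call a two-drug order *split* if no box contains both of its drugs. Order $p$ is split with probability at most $r_p/\omega$. Fix a shift for which the number $S$ of split orders satisfies $S\le\sum_pr_p/\omega$.

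Call a node *intact* if none of its orders is split and one of its core drugs has exactly one dispenser. Label an intact node by the box of one such dispenser. That box also contains the link of every triple through the node. Give every other node a new label of its own. Each label is used at most $\delta|V|$ times, so Proposition 6(2) applies.

The number of dispensers of a link is at least the number of labels on its triple, minus the number of nodes in the triple that are not intact. The links therefore use at least

$$2|E|+\frac{\varepsilon|E|}{52}-\sum_{x\text{ not intact}}\deg(x)$$

dispensers.

If a node $x$ is not intact and has no split order, each of its $\deg(x)$ core drugs has a second dispenser. These extra dispensers cancel its term in the sum. At most $S$ nodes have a split order, and each has degree at most $R$. Adding the core and filler drugs, the design uses at least

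$$n_{\rm disp}+\frac{\varepsilon|E|}{52}-RS$$

dispensers. Hence $S\ge\varepsilon|E|/(52R)=\Omega(N)$, and every design satisfies

$$\text{makespan}\ \ge\ \sum_pr_p\ \ge\ \omega S\ =\ \Omega\big(N^{1+1/D}\big).\tag{8.2}$$

The bounds (8.1) and (8.2) differ by a factor $\Omega(I^{1/D})$, with constants independent of the function $I(N)$. The reduction is deterministic and polynomial. ∎

The gap does not depend on an exact budget. The same count proves (8.2) when $\varepsilon|E|/104=\Omega(n_{\rm disp})$ additional dispensers are allowed, with at most $d$ on each tile.

## 9. Effect of the Sequential Tactical Level on Solution Quality

The Packing model of Korladinov et al. (2026) minimizes the maximum tile load, assuming that the demand for a drug is divided equally among its dispensers. Their Placement objective is the mean length of a shortest route that starts and ends at an interface and collects an order. The first model relies on all copies of a drug, whereas the second may reward only one of them.

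**Proposition 7 (Loss of the sequential approach).** *For each layout type, there are instances with $I=k=d=1$ on which every optimal Packing followed by every optimal Placement forces a makespan of $\Omega(N^{1/(2D)})\cdot\mathrm{OPT}$. This holds even if the historical and actual orders coincide and conflicts are ignored.*

*Proof.* Let $N$ be large and $z=\lfloor N^{1/(2D)}\rfloor$. Set $m=z$, $\eta=1$, and $n_{\rm disp}=N-1$. One *common* drug is requested by $N^2$ orders, each with dispensing time $z$. Each of $N-1-z$ *rare* drugs is requested once, with dispensing time 1.

The value $T=5N^2$ is admissible. The common drug has at most $z$ lots and $\rho_j\le j$, so (4.1)–(4.3) hold. Lots with more than one operation have index at most $z$, and thus

$$U+\eta n+\sum_jc_j\rho_j\le(zN^2+N)+(N^2+N)+(zN^2+N^2)\le mT.$$

Sections 5–7 give $\mathrm{OPT}=O(N^2)$.

An optimal Packing gives $z$ dispensers to the common drug and one to each rare drug. In an optimal Placement, fix a common dispenser nearest to the interface. Every other common dispenser is at least as far from the interface as every rare dispenser, since otherwise exchanging the two would improve the objective. By (2.1), all these other common dispensers are at distance $\Omega(N^{1/D})=\Omega(z^2)$.

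If at least half of the common orders use the fixed dispenser, its load is at least $zN^2/2$. Otherwise, the $z$ movers travel a total distance of $\Omega(z^2N^2)$. In both cases, the makespan is $\Omega(zN^2)$. ∎

Proposition 7 concerns the exact Placement objective. Korladinov et al. observe that this objective is sensitive to best-case routes, and their genetic algorithm uses a randomized variant, which the proposition does not cover.

## 10. Conclusion

For bounded order size and tile capacity, the approximability of the integrated problem is determined by the number of interfaces and the dimension of the layout. The threshold is $\Theta(\sqrt I)$ on the square and $\Theta(I)$ on the other three layouts.

With a fixed number of interfaces, the tactical and operational levels can be separated at a constant-factor loss. It suffices to rank dispensers by the number of operations assigned to them, without any co-occurrence data. With many interfaces, a decentralized design can be much better, but no polynomial-time algorithm secures that gain in general unless P = NP.

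The constants in the construction are large, particularly in Section 7, so the algorithm is a worst-case guarantee and is not intended to replace practical solvers. Reducing these constants, and determining the threshold of the integrated problem when the order size grows, remain open.
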